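\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}

\title{An Exact Step-Size Threshold for the Stability of Stochastic Approximations with Controlled Markov Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a stochastic approximation algorithm driven by a controlled Markov process is almost surely bounded, given that its averaged dynamics is stable at infinity. We prove that the iterates either stay bounded or escape at a minimum speed set by the step sizes. This yields a stability theorem that contains the one of Ramaswamy and Bhatnagar. The noise may be iterate dependent, non-ergodic and unbounded, and its mixing may deteriorate as the iterate grows. The theorem is sharp. Suppose that the noise relaxes in time $O(\nm{x}^\alpha)$, that its kernel has Lipschitz constant $O(\nm{x}^{-\beta})$ in the iterate $x$, where $\beta\le\alpha+1$, and that the a priori growth exponent is less than $\lambda>0$. Then all such algorithms are stable with step sizes $a(n)$ if and only if
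\[
(2\alpha+1-\beta)\,\lambda\ \le\ \limsup_{n\to\infty}\frac{\log(1/a(n))}{a(0)+\dots+a(n-1)}.
\]
We apply the results to temporal difference learning and Q-learning.
\end{abstract}

\section{Introduction}
Many reinforcement learning algorithms are stochastic approximations (SAs) in $\R^d$ of the form
\begin{equation}\label{sa}
x_{n+1}=x_n+a(n)\,[h(x_n,y_n)+M_{n+1}].
\end{equation}
Here $\{M_n\}$ is martingale noise, and the transitions of $\{y_n\}$ depend on the iterate and on a control. Borkar \cite{B} showed that bounded iterates follow a differential inclusion (DI) $\dot x\in\hat h(x)$, where $\hat h$ averages $h$ over the ergodic occupation measures of the noise. Boundedness, also called stability, needs a separate argument. When there is only martingale noise, Borkar and Meyn \cite{BM} deduce it from stability of the mean field rescaled at infinity. We study when the same test can be applied to $\hat h$.

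Ramaswamy and Bhatnagar \cite{RB} proved stability and convergence of (\ref{sa}) for controlled, non-ergodic noise on a compact space. Their stability condition involves no averaging: the rescaled dynamics must be stable along every sequence of noise values. Averaged conditions came later. Liu, Chen and Zhang \cite{LCZ} treat a chain that has a unique invariant law and does not depend on the iterate; see \cite{MCLZ} for two timescales. Borkar, Chen, Devraj, Kontoyiannis and Meyn \cite{BCDKM} allow iterate dependence. Their kernels are uncontrolled, are geometrically ergodic uniformly in $x$, and have a Lipschitz constant that decays like $1/\nm{x}$. This excludes softmax policies at a fixed temperature, which are replaced by `tamed' versions in \cite{Meyn}.

Noise whose mixing deteriorates has been studied through Lyapunov functions \cite{Y,AV,ATV}. Younes \cite{Y} obtains convergence for sufficiently small steps and gives an example where loss of ergodicity makes the algorithm fail. Andrieu and Vihola \cite{AV} limit the growth of the iterates by expanding projections and give sufficient summability conditions.

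\textit{Our main contribution is a stability theorem for the unmodified recursion (\ref{sa}) that gives the exact range of step sizes in which the Borkar--Meyn test is valid.} It has three parts.
\begin{itemize}
\item[(a)] If the averaged dynamics is stable at infinity, then the iterates either stay bounded or grow so fast that averaging fails at all late times (Theorem~\ref{dich}).
\item[(b)] A step-size condition rules out the second alternative (Theorems~\ref{stab} and~\ref{conv}). It is automatically satisfied under the hypotheses of \cite{RB}, and in the regime of \cite{BCDKM}.
\item[(c)] For noise with polynomial relaxation time and sensitivity, the condition is also necessary for stability of the whole class (Theorem~\ref{sharp}).
\end{itemize}
As an application, consider temporal difference (TD) recursions with discount factor $\gamma$, features of norm at most one, and uniformly ergodic sampling that is Lipschitz in the iterate. With steps $g/n$, the test is valid for $g<4/\gamma^2$ and can fail for $g>4/\gamma^2$.

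We take the rescaling of time blocks from \cite{BM}, and its set-valued form from \cite{RB}. The use of occupation measures follows \cite{B}. The idea of weighing an a priori growth bound against deteriorating ergodicity appears in \cite{Y,SV,AV}.

\subsection{Notations \& Definitions}
\noindent\textit{\textbf{[Marchaud map]}} A set-valued map $H$ on $\R^d$ is Marchaud if it has nonempty compact convex values, a closed graph, and linear growth: $\nm{u}\le K(1+\nm{x})$ for $u\in H(x)$. Solutions of $\dot x\in H(x)$ then exist and extend to $[0,\infty)$, see \cite{AC}.

\noindent\textit{\textbf{[Enlargement]}} Put $H^\epsilon(x):=\overline{co}\,H(\overline B_\epsilon(x))+\overline B_\epsilon(0)$, where $\overline B_\epsilon$ denotes a closed ball. For a Marchaud map, $\bigcap_{\epsilon>0}H^\epsilon(x)=H(x)$.

\noindent\textit{\textbf{[Growth exponent]}} Put $\lambda(H):=\limsup_{t\to\infty}t^{-1}\log\sup\nm{\mathbf x(t)}$. The supremum is over solutions of $\dot x\in H(x)$ with $\nm{\mathbf x(0)}\le1$.

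\noindent\textit{\textbf{[Field at infinity]}} Let $F$ be a set-valued map with nonempty values and linear growth. Then $F_\infty(x)$ is the convex hull of all limits of sequences $u_i/c_i$, where $c_i\to\infty$, $x_i\to x$ and $u_i\in F(c_ix_i)$. The map $F_\infty$ is positively homogeneous.

\noindent\textit{\textbf{[Internally chain transitive invariant set]}} This is a compact set $A$ with two properties. From each of its points starts a solution that stays in $A$. For all $\epsilon,T>0$, any two of its points can be joined by finitely many solution segments in $A$, each lasting at least $T$, with jumps smaller than $\epsilon$.

\noindent\textit{\textbf{[Decay exponent of the steps]}} Put
\[
t(n):=\sum_{i<n}a(i),\qquad \kappa:=\limsup_{n\to\infty}\frac{\log(1/a(n))}{t(n)}\in[0,\infty].
\]
Thus $\kappa=1/g$ if $a(n)\sim g/n$, and $\kappa=0$ if $a(n)\sim gn^{-\rho}$ with $\rho<1$.

\section{Assumptions}\label{sec:ass}
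The state space $S$ and the control space $U$ are Polish. The iterates $x_n$, the states $y_n\in S$, the controls $z_n\in U$ and the $M_n$ are adapted to a filtration $\{\F_n\}$. All maps are Borel. We fix a function $w:S\to[1,\infty)$ and write $w_n:=w(y_n)$. Assumptions (A1)--(A3) are in force throughout.

\medskip
\textbf{(A1)(i)} $\nm{h(0,y)}\le w(y)$ and $\nm{h(x,y)-h(x',y)}\le w(y)\nm{x-x'}$.

\textbf{(A1)(ii)} $P(y_{n+1}\in\cdot\mid\F_n)=p(\cdot\mid y_n,z_n,x_n)$ for a kernel $p$. Further, $\E w_0^2<\infty$, and there are $\varrho\in(0,1)$ and $b>0$ such that
\[
\int w(y')^2\,p(dy'\mid y,z,x)\le\varrho^2w(y)^2+(1-\varrho)^2b^2\quad\text{for all }y,z,x.
\]

\textbf{(A2)} $\E[M_{n+1}\mid\F_n]=0$ and $\E[\nm{M_{n+1}}^2\mid\F_n]\le w_n^2(1+\nm{x_n})^2$.

\textbf{(A3)} The steps $a(n)\in(0,1]$ are deterministic and non-increasing, with $\sum a(n)=\infty$ and $\sum a(n)^2<\infty$.

\medskip
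By the \textit{compact case} we mean that $S$ and $U$ are compact, $w$ is constant, $h$ is continuous and $p$ is weakly continuous. This is the setting of \cite{RB}. The drift inequality in (A1)(ii) is then trivial.

Let $D(x)$ be the set of \textit{ergodic occupation measures} at $x$. These are the probability measures $\pi$ on $S\times U$ with $\int w^2d\pi<\infty$ and $\pi(\cdot\times U)=\int p(\cdot\mid y,z,x)\,\pi(dy,dz)$. They satisfy $\int w^2d\pi\le b^2$, so the averaged field
\[
\hat h(x):=\Big\{\int h(x,y)\,\pi(dy,dz):\pi\in D(x)\Big\}
\]
has linear growth. The \textit{Borkar--Meyn condition} is $\lambda(\hat h_\infty)<0$.

We next quantify how small the steps must be for averaging to take place. Put $h_c(x,y):=h(cx,y)/c$. An \textit{$(x,r)$-chain from $y$} is a process $(Y_i,Z_i,X_i)_{i\ge0}$, adapted to some filtration $\{\mathcal G_i\}$, such that
\[
Y_0=y,\qquad\nm{X_i-x}\le r,\qquad P(Y_{i+1}\in\cdot\mid\mathcal G_i)=p(\cdot\mid Y_i,Z_i,X_i).
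\]
By (A1)(ii), every such chain satisfies
\begin{equation}\label{mom}
\E\,w(Y_i)^2\le\varrho^{2i}w(y)^2+b^2.
\end{equation}
The same bound holds for $w_{n+i}$ given $\F_n$. In particular $\sup_n\E w_n^2<\infty$.

\begin{definition}\label{pair}
Let $H$ be Marchaud and let $\tau:[1,\infty)\to[1,\infty)$ be non-decreasing. We call $(H,\tau)$ an \emph{averaging pair} if for all $\epsilon>0$ and $Q\ge1$ there is $C\ge1$ with the following property. For each integer $c\ge C$ there are an integer $N\ge1$ and $\delta\in(0,1]$ such that $N/\delta\le C\tau(c)$ and
\begin{equation}\label{avg}
\frac1N\sum_{i<N}\E\,h_c(x,Y_i)\in H^\epsilon(x)
\end{equation}
for all $\nm{x}\le Q$ and all $(cx,c\delta)$-chains from states $y$ with $w(y)\le Q$.
\end{definition}

An iterate of size $c$ moves by about $Na(n)c$ in $N$ steps. So (\ref{avg}) applies to it when $a(n)\tau(c)$ is small. Pairs with $\tau\equiv1$ are therefore usable however large the iterate is. We define the \textit{a priori growth exponent}
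\[
\lambda_0:=\inf\{\lambda(H):(H,1)\text{ is an averaging pair}\},\qquad\lambda_0^+:=\max(\lambda_0,0).
\]
By (\ref{mom}), the map $H(x)=\overline B_{b\nm{x}}(0)$ is admissible here, so $\lambda_0\le b$. Our stability assumptions are as follows.

\medskip
\textbf{(S1*)} There is an averaging pair $(H,\tau)$ with $\lambda(H)<0$.

\textbf{(S2*)} For this $\tau$ and some $\lambda>\lambda_0^+$, we have $\liminf_{n\to\infty}a(n)\,\tau(e^{\lambda t(n)})=0$.

\medskip
The function $\tau$ is explicit under the next two conditions. They involve a relaxation exponent $\alpha\ge0$ and a sensitivity exponent $\beta\le\alpha+1$. We write
\[
\theta:=2\alpha+1-\beta\ \ge0.
\]

\textbf{(P1)} Each $\hat h(x)$ is nonempty. For every $Q$ there is $C$ such that, for all $x$, all $N$, and all $(x,0)$-chains from states $y$ with $w(y)\le Q$,
\[
\dist\Big(\frac1N\sum_{i<N}\E\,h(x,Y_i),\ \hat h(x)\Big)\le\frac{C(1+\nm{x})^{1+\alpha}}{N}.
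\]

\textbf{(P2)} There is $C$ such that, whenever $\nm{x-x'}\le\nm{x}/2$,
\[
\nm{p(\cdot\mid y,z,x)-p(\cdot\mid y,z,x')}_{TV}\le Cw(y)^2(1+\nm{x})^{-\beta}\nm{x-x'}.
\]

\begin{remark}\label{doeblin}
Consider uncontrolled kernels $P_x$. By telescoping, (P1) holds if for some $u\in\hat h(x)$ the Poisson equation $g_x-P_xg_x=h(x,\cdot)-u$ has a solution with $\nm{g_x}\le C(1+\nm{x})^{1+\alpha}w^2$. In particular, it holds if $w$ is constant and $P_x^k(y,\cdot)\ge\epsilon(1+\nm{x})^{-\alpha}\nu_x$ for all $x,y$, with fixed $k,\epsilon>0$ and probability measures $\nu_x$. Condition (P1) itself does not require a unique invariant law.
\end{remark}

The next two lemmas supply averaging pairs.

\begin{lemma}\label{infty}
Let $F$ have nonempty values and linear growth. Then $F_\infty$ is Marchaud and $F_\infty(0)=\{0\}$. Given $\epsilon$ and $Q$, for all large $c$ we have $F(cx)/c\subseteq F_\infty^\epsilon(x)$ whenever $\nm{x}\le Q$.
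\end{lemma}
\begin{proof}
The set of limits that defines $F_\infty(x)$ is nonempty and lies in $\overline B_{K\nm{x}}(0)$. Its graph is closed, by a diagonal argument. By Carath\'eodory's theorem, taking convex hulls preserves these properties.

If the last claim fails, there are $c_i\to\infty$, $\nm{x_i}\le Q$ and $u_i\in F(c_ix_i)/c_i$ with $u_i\notin F_\infty^\epsilon(x_i)$. Along a subsequence, $x_i\to x$ and $u_i\to u\in F_\infty(x)$. Then $u_i\in F_\infty^\epsilon(x_i)$ for large $i$, a contradiction.
\end{proof}

\begin{lemma}\label{pairs}
\textup{(i)} If $w$ is bounded and $F(x):=h(x,S)$, then $(F_\infty,1)$ is an averaging pair. Hence $\lambda_0\le\lambda(F_\infty)$.

\textup{(ii)} Under (P1) and (P2), $(\hat h_\infty,\tau)$ is an averaging pair with $\tau(c)=c^\theta$.

\textup{(iii)} In the compact case, $(\hat h_\infty,\tau)$ is an averaging pair for some $\tau$.
\end{lemma}
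\begin{proof}
(i) Take $N=\delta=1$ and use Lemma~\ref{infty}.

(ii) Put $\epsilon_1:=\epsilon/(2(Q+b))$. If $\nm{x}\le\epsilon_1$ and $c\ge1/\epsilon_1$, the average in (\ref{avg}) has norm at most $\epsilon$, by (\ref{mom}). Since $0\in\hat h_\infty(0)$, it lies in $\hat h_\infty^\epsilon(x)$.

Now let $\epsilon_1\le\nm{x}\le Q$. For a large constant $L$, take
\[
N:=\lceil Lc^\alpha\rceil,\qquad\delta:=L^{-2}c^{\beta-\alpha-1}.
\]
Then $\delta\le\epsilon_1/2$ and $N/\delta\le2L^3c^\theta$. The implied constants below do not depend on $L$ or $c$. Couple a given $(cx,c\delta)$-chain with a $(cx,0)$-chain from the same state. Use the same controls and a maximal coupling until they separate, and a fixed control for the second chain afterwards. By (P2) and (\ref{mom}), they separate within $N$ steps with probability $O(Nc^{1-\beta}\delta)=O(1/L)$. By Cauchy--Schwarz and (\ref{mom}), their averages in (\ref{avg}) differ by $O(L^{-1/2})$. By (P1), the second average is within $O(c^\alpha/N)=O(1/L)$ of $\hat h(cx)/c$. Choose $L$ so that the total error is below $\epsilon/2$, and apply Lemma~\ref{infty} with $\epsilon/2$.

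(iii) Consider $(x_N,1/N)$-chains, where $N\to\infty$ along a subsequence and $x_N\to x$. Let $\pi$ be a weak limit point of the measures $N^{-1}\sum_{i<N}\mathrm{Law}(Y_i,Z_i)$. For continuous $f$, telescoping gives
\[
\frac1N\sum_{i<N}\E\Big[f(Y_i)-\int f\,dp(\cdot\mid Y_i,Z_i,X_i)\Big]=O(1/N).
\]
By uniform continuity on compact sets, $\pi\in D(x)$. In particular $D(x)$ is nonempty.

Arguing by contradiction, we conclude that each integer $c$ admits an integer $N(c)$ with the following property. For $\nm{x}\le c^2$ and any $(x,1/N(c))$-chain, the expected average of $h(x,Y_i)$ over $i<N(c)$ is within distance $1$ of $\hat h(x')$ for some $\nm{x'-x}\le1$. Take $N=N(c)$, $\delta=1/(cN(c))$ and $\tau(c):=\max_{k\le c}kN(k)^2$. After rescaling, both errors are at most $1/c$, and Lemma~\ref{infty} gives (\ref{avg}).
\end{proof}

\section{Stability analysis}\label{sec:stab}
We cut time into blocks and estimate the probability that the iterates grow faster on a block than the DI permits. Three preparatory lemmas come first.

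\begin{lemma}\label{drift}
Let $u_i\ge0$ be adapted to $\{\mathcal G_i\}$ and satisfy $\E[u_{i+1}\mid\mathcal G_i]\le\varrho u_i+b'$. Let $s_i\ge0$ be non-increasing. Then, for $n\le k$,
\[
(1-\varrho)\sum_{i=n}^ks_iu_i\le s_nu_n+b'\sum_{i=n+1}^ks_i+\sum_{i=n+1}^ks_i\big(u_i-\E[u_i\mid\mathcal G_{i-1}]\big).
\]
\end{lemma}
\begin{proof}
Sum the inequalities $s_i\E[u_i\mid\mathcal G_{i-1}]\le\varrho s_{i-1}u_{i-1}+b's_i$ over $n<i\le k$, and rearrange.
\end{proof}

\begin{lemma}\label{crude}
Almost surely, for all large $n$ and all $k\ge n$,
\[
1+\nm{x_k}\le2e^{2b(t(k)-t(n))}(1+\nm{x_n}).
\]
\end{lemma}
\begin{proof}
Let $V_n:=\frac12\log(1+\nm{x_n}^2)$. Since $\log(1+u)\le u$,
\[
V_{n+1}-V_n\le2a(n)w_n+\frac{a(n)\langle x_n,M_{n+1}\rangle}{1+\nm{x_n}^2}+\frac{a(n)^2\nm{h(x_n,y_n)+M_{n+1}}^2}{2(1+\nm{x_n}^2)}.
\]
We have $\sum a(n)^2\E w_n^2<\infty$. So the second terms are the increments of an $L^2$-bounded martingale, the third terms are a.s.\ summable, and $a(n)w_n\to0$ a.s.

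By Jensen's inequality, $\E[w_{n+1}\mid\F_n]\le\varrho w_n+(1-\varrho)b$. Apply Lemma~\ref{drift} with $u_i=w_i$ and $s_i=a(i)$; its martingale is also $L^2$-bounded. We obtain $V_k-V_n\le2b(t(k)-t(n))+o(1)$, uniformly in $k\ge n$. Finally, $e^{V_n}\le1+\nm{x_n}\le\sqrt2\,e^{V_n}$.
\end{proof}

\begin{lemma}\label{closure}
Let $H$ be Marchaud and $\lambda>\lambda(H)$. For every sufficiently large $T$ and every $R$, there is $\epsilon\in(0,1)$ with the following property. Let $s_0,\dots,s_{L-1}\in(0,\epsilon]$ have sum $s\in[T,T+1]$. Let $v_0,\dots,v_L\in\overline B_R(0)$ with $\nm{v_0}\le1$, and let $g_l\in H^\epsilon(v_l)$. If
\begin{equation}\label{pseudo}
\max_{l\le L}\Big\lVert v_l-v_0-\sum_{i<l}s_ig_i\Big\rVert\le\epsilon,
\end{equation}
then $\nm{v_L}+\epsilon\le e^{\lambda s}$.
\end{lemma}
\begin{proof}
Take $T$ so large that solutions from the unit ball satisfy $\nm{\mathbf x(t)}<e^{\lambda t}$ for $t\ge T$. Suppose there are counterexamples with $\epsilon\to0$. To each, associate the polygon that starts at $v_0$ and has slope $g_l$ for a duration $s_l$. These polygons are uniformly Lipschitz, and their $l$-th pieces lie within $O(\epsilon)$ of $v_l$.

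Along a subsequence, $s\to s^*$, the polygons converge uniformly to some $\mathbf x$, and their derivatives converge weakly in $L^2$. For fixed $\epsilon'>0$, the slopes at time $t$ eventually lie in the closed convex set $H^{\epsilon'}(\mathbf x(t))$. By Mazur's lemma, so does $\dot{\mathbf x}(t)$ for almost every $t\le s^*$. Letting $\epsilon'\downarrow0$ shows that $\mathbf x$ solves the DI. But $\nm{\mathbf x(s^*)}\ge e^{\lambda s^*}$, a contradiction.
\end{proof}

Given $T\ge1$, put $n_0:=0$ and $n_{j+1}:=\min\{n:t(n)\ge t(n_j)+T\}$. Block $j$ runs from $n_j$ to $n_{j+1}$, and its duration $T_j:=t(n_{j+1})-t(n_j)$ lies in $[T,T+1]$. Since $Ta(n_{j+1})\le\sum_{n_j\le k<n_{j+1}}a(k)^2$, we have
\begin{equation}\label{summ}
\sum_ja(n_j)\le\sum_ja(n_j)\,\E w_{n_j}^2<\infty.
\end{equation}
Define the integer scale $r_j:=\lfloor\nm{x_{n_j}}\rfloor+1$ and the constant $R:=4e^{2b(T+1)}$. Call block $j$ \textit{regular} if $1+\nm{x_k}\le Rr_j$ for $n_j\le k\le n_{j+1}$. In that case $r_{j+1}\le Rr_j$. By Lemma~\ref{crude}, almost surely all late blocks are regular.

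The next lemma is the central estimate. Its constant does not depend on the scale.

\begin{lemma}\label{block}
Let $(H,\tau)$ be an averaging pair, let $\lambda>\lambda(H)$, and let $T$ be sufficiently large. Let $\mathcal E_j$ be the event that block $j$ is regular and $r_{j+1}>e^{\lambda T_j}r_j$. There is $C\ge1$ such that, for all $j$,
\[
P(\mathcal E_j\mid\F_{n_j})\le C\,a(n_j)\big(\tau(r_j)+w_{n_j}^2\big)\quad\text{on }\{r_j\ge C\}.
\]
\end{lemma}
\begin{proof}
Take $\epsilon$ from Lemma~\ref{closure}. Let $K$ be the linear growth constant of $H$, and put $K_1:=R(1+K)(1+b)$. Fix $Q\ge R$ such that
\begin{equation}\label{Q}
\frac{K_1(T+1)b^2}{(1-\varrho)Q}\le\frac\epsilon2.
\end{equation}
Write $n=n_j$ and $n'=n_{j+1}$. We work conditionally on $\F_n$, on the event $\{r_j=c\}$. Here $c\ge1/\epsilon$ is large enough for Definition~\ref{pair} to provide $N$ and $\delta$. Put
\[
\eta:=a(n)\,(N/\delta+w_n^2).
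\]
It suffices to show that $P(\mathcal E_j)=O(\eta)$, where implied constants do not depend on $j,c,N,\delta$ or the past. We may therefore assume that $\eta\le\epsilon$.

\textit{Step 1: windows.} Put $a_k:=a(k)\one\{k<n'\}$, $k_l:=n+lN$ and $L:=\lceil(n'-n)/N\rceil$. For the window $I_l:=\{k_l,\dots,k_{l+1}-1\}$, define
\[
s_l:=\sum_{k\in I_l}a_k,\qquad\bar s_l:=Na_{k_l},\qquad W_l:=\Big(\frac1N\sum_{k\in I_l}w_k^2\Big)^{1/2}\ge1.
\]
Then $\eta\ge\bar s_l\ge s_l\ge\bar s_{l+1}$ and $\sum s_l=T_j$, so $\sum\bar s_l\le T+2$. By (\ref{mom}), any weights $q_l\in[0,\bar s_0]$ satisfy $\sum q_l\E W_l^2\le b^2\sum q_l+\eta/(1-\varrho^2)$. Hence
\begin{equation}\label{W}
\bar s_0\E W_0^2+\sum_l\bar s_l^{\,2}\,\E W_l^2+\sum_l(\bar s_l-\bar s_{l+1})\E W_l^2=O(\eta).
\end{equation}

Let $v_l:=x_{k_l\wedge n'}/c$ and $\chi_k:=\one\{1+\nm{x_k}\le Rc\}$. For $l<L$ put
\begin{gather*}
G_l:=\frac{\chi_{k_l}}N\sum_{k\in I_l}h_c(v_l,y_k),\qquad\bar G_l:=\E[G_l\mid\F_{k_l}],\\
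\Delta_l:=\frac1c\sum_{k\in I_l}a_k\chi_k\nm{h(x_k,y_k)+M_{k+1}}.
\end{gather*}
By (A1) and (A2), $\nm{G_l}\le RW_l$ and $\E\Delta_l^2\le2R^2\bar s_l^{\,2}\E W_l^2$. On a regular block,
\begin{equation}\label{dec}
v_{l+1}-v_l=s_l\bar G_l+s_l(G_l-\bar G_l)+\frac1c\sum_{k\in I_l}a_k\chi_kM_{k+1}+e_l,
\end{equation}
where
\[
e_l=\sum_{k\in I_l}a_k\big[h_c(x_k/c,y_k)-h_c(v_l,y_k)\big]+\sum_{k\in I_l}(a_k-s_l/N)\,h_c(v_l,y_k).
\]
On such a block, $\nm{e_l}\le\bar s_lW_l\Delta_l+R(\bar s_l-\bar s_{l+1})W_l$. By Cauchy--Schwarz and (\ref{W}), the sum of these bounds has mean $O(\eta)$. The two middle terms of (\ref{dec}) are martingale increments. By Doob's inequality and (\ref{W}), the maximal norms of their partial sums have second moments $O(\eta)$.

It remains to control $\sum_ls_ld_l$, where $d_l:=\chi_{k_l}\dist(\bar G_l,H^\epsilon(v_l))$.

\textit{Step 2: windows with $w_{k_l}\le Q$.} Condition on $\F_{k_l}$, and suppose that $\chi_{k_l}=1$ and $w_{k_l}\le Q$. Then $\E w_k^2\le Q^2+b^2$ for $k\ge k_l$. Let $\sigma$ be the first $k\ge k_l$ with $\nm{x_k-x_{k_l}}>c\delta$. Before $\sigma$ we have $1+\nm{x_k}\le(R+1)c$. So $x_{\sigma\wedge k_{l+1}}-x_{k_l}$ has $L^2$ norm $O(cNa(n))$, and Chebyshev's inequality gives $P(\sigma\le k_{l+1})=O(\eta^2)$.

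Follow the process $(y_k,z_k,x_k)$ for $k_l\le k<\sigma$. From the state $y_\sigma$ onwards, continue with the parameter $x_{k_l}$ and a fixed control. Under the conditional law, this is a $(cv_l,c\delta)$-chain from $y_{k_l}$, so its expected average lies in $H^\epsilon(v_l)$. By Cauchy--Schwarz, that average differs from $\bar G_l$ by at most $2R(Q+b)P(\sigma\le k_{l+1})^{1/2}$. Thus $d_l=O(\eta)$, and these windows contribute $O(\eta)$ to $\sum s_ld_l$.

\textit{Step 3: the remaining windows.} We always have
\[
d_l\le R(1+K)\,\E[W_l\mid\F_{k_l}]\le K_1w_{k_l}.
\]
The first inequality and (\ref{W}) give $s_0d_0=O(\eta)$. For $l\ge1$ put $u_l:=\varphi(w_{k_l}^2)$, where $\varphi(v):=\min(\sqrt v,v/Q)$. Then $u_l\le w_{k_l}$, with equality if $w_{k_l}>Q$. Since $\varphi$ is increasing, concave and subadditive,
\[
\E[u_{l+1}\mid\F_{k_l}]\le\varphi(\varrho^2w_{k_l}^2+b^2)\le\varrho u_l+b^2/Q.
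\]
Lemma~\ref{drift} and (\ref{Q}) now give
\[
\sum_{l\ge1}s_ld_l\one\{w_{k_l}>Q\}\le\frac\epsilon2+\frac{K_1}{1-\varrho}\,(s_1u_1+\zeta),
\qquad \E\zeta^2\le\sum_{l\ge2}s_l^2\,\E w_{k_l}^2.
\]
For $l\ge1$ we have $s_l\E w_{k_l}^2\le Na(n)(\varrho^{2N}w_n^2+b^2)=O(\eta)$, because $N\varrho^{2N}$ is bounded. Hence $\E[s_1u_1]$ and $\E\zeta^2$ are $O(\eta)$.

\textit{Step 4: conclusion.} Let $g_l$ be the point of $H^\epsilon(v_l)$ nearest to $\bar G_l$. By Steps 1--3, on a regular block the left side of (\ref{pseudo}) is at most $\epsilon/2+\zeta_1+\zeta_2$, where $\zeta_1,\zeta_2\ge0$ and $\E\zeta_1+\E\zeta_2^2=O(\eta)$. Outside an event of probability $O(\eta)$, a regular block therefore satisfies (\ref{pseudo}). Lemma~\ref{closure} then gives $r_{j+1}\le c\nm{v_L}+1\le ce^{\lambda T_j}$.
\end{proof}

\begin{corollary}\label{growth}
For every $\lambda>\lambda_0^+$, almost surely $1+\nm{x_n}=o(e^{\lambda t(n)})$.
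\end{corollary}
\begin{proof}
Choose $\lambda'\in(\lambda_0^+,\lambda)$ and an averaging pair $(H,1)$ with $\lambda(H)<\lambda'$. By Lemma~\ref{block}, (\ref{summ}) and the Borel--Cantelli lemma, almost surely $r_{j+1}\le\max(RC,e^{\lambda'T_j}r_j)$ for all large $j$. Iterating, and using regularity within blocks, gives $1+\nm{x_n}=O(e^{\lambda't(n)})$.
\end{proof}

For unbounded $\tau$, the bounds in Lemma~\ref{block} need not be summable. It is enough, however, that they are small infinitely often.

\begin{theorem}[Dichotomy]\label{dich}
Under (A1)--(A3) and (S1*), there is a deterministic $B\ge1$ such that, almost surely, either
\[
\limsup_{n\to\infty}\nm{x_n}\le B\qquad\text{or}\qquad\liminf_{n\to\infty}a(n)\,\tau\big(B(1+\nm{x_n})\big)\ge1/B.
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{block} with $\lambda\in(\lambda(H),0)$ and with $T$ so large that $e^{\lambda T}\le1/2$. Put $\eta:=1/(8RC)$. Call an index $i$ a \textit{stop} if block $i$ is not regular, or $a(n_i)w_{n_i}^2>\eta$, or $r_i<C$. By Lemma~\ref{crude} and (\ref{summ}), almost surely there are only finitely many stops of the first two kinds. Let $A_j$ be the event that some $i\ge j$ is a stop. We claim that
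\begin{equation}\label{quarter}
P(A_j\mid\F_{n_j})\ge1/4\quad\text{on }\{a(n_j)\tau(r_j)\le\eta\}.
\end{equation}

Condition on $\F_{n_j}$ and assume this event. For $i\ge j$, let $\tilde r_i:=r_i$ if there is no stop in $[j,i)$, and $\tilde r_i:=0$ otherwise. This variable is $\F_{n_i}$-measurable. On $\{\tilde r_i\le r_j\}$ we have
\[
\E[\tilde r_{i+1}\mid\F_{n_i}]\le(\tfrac12+2RC\eta)\,\tilde r_i=\tfrac34\tilde r_i.
\]
Indeed, $\tilde r_{i+1}=0$ if $\tilde r_i=0$, or $r_i<C$, or $a(n_i)w_{n_i}^2>\eta$. In the remaining case, $\tilde r_{i+1}\le(\frac12+R\one_{\mathcal E_i})r_i$. Also $a(n_i)\tau(r_i)\le\eta$ by monotonicity, so $P(\mathcal E_i\mid\F_{n_i})\le2C\eta$.

Let $\sigma$ be the first $i$ with $\tilde r_i>r_j$. Then $\E\tilde r_{i\wedge\sigma}\le\frac34r_j$ for all $i>j$, so $P(\sigma<\infty)\le3/4$. Moreover $\E[\tilde r_i\one\{\sigma>i\}]\le(3/4)^{i-j}r_j\to0$. Outside $A_j$ we have $\tilde r_i\ge1$ for all $i$. Thus $A_j$ holds almost surely on $\{\sigma=\infty\}$, which proves (\ref{quarter}).

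Suppose first that $a(n_j)\tau(r_j)\le\eta$ infinitely often. The events $A_j$ decrease, so for each $i$ we have $P(A_i\mid\F_{n_j})\ge1/4$ for infinitely many $j$. By L\'evy's zero-one law, every $A_i$ occurs. Hence $r_j<C$ infinitely often. On the other hand, Lemma~\ref{block} and (\ref{summ}) give
\[
\sum_jP(\mathcal E_j,\ C\le r_j\le RC)<\infty.
\]
So for large $j$, the condition $C\le r_j\le RC$ implies $r_{j+1}\le r_j/2$, while $r_j<C$ implies $r_{j+1}\le RC$. It follows that $r_j\le RC$ eventually, and $\limsup\nm{x_n}\le R^2C$.

Suppose instead that $a(n_j)\tau(r_j)>\eta$ for all large $j$. For large $j$ and $n_{j-1}\le n\le n_j$, Lemma~\ref{crude} gives $r_j\le R(1+\nm{x_n})$. Since $a(n)\ge a(n_j)$, we get $a(n)\tau(R(1+\nm{x_n}))>\eta$. Take $B:=\max(R^2C,8RC)$.
\end{proof}

\begin{theorem}[Stability]\label{stab}
Under (A1)--(A3), (S1*) and (S2*), there is a deterministic $B$ with $\limsup_n\nm{x_n}\le B$ a.s. Assumptions (S1*) and (S2*) hold, in particular, if (P1) and (P2) hold, $\lambda(\hat h_\infty)<0$, and
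\begin{equation}\label{crit}
\theta=0\qquad\text{or}\qquad\theta\lambda_0^+<\kappa.
\end{equation}
\end{theorem}
\begin{proof}
Take $\lambda$ from (S2*). By Corollary~\ref{growth}, $B(1+\nm{x_n})\le e^{\lambda t(n)}$ for large $n$. So (S2*) excludes the second alternative of Theorem~\ref{dich}.

For the last statement, Lemma~\ref{pairs}(ii) gives (S1*) with $\tau(c)=c^\theta$. If $\theta=0$, then (S2*) holds because $a(n)\to0$. Otherwise choose $\lambda>\lambda_0^+$ with $\theta\lambda<\kappa$. Then $a(n)e^{\theta\lambda t(n)}\to0$ along a subsequence.
\end{proof}

\begin{remark}\label{index}
In the convention of \cite{BCDKM}, $M_n\equiv0$ and the kernel in (A1)(ii) is evaluated at $x_{n+1}$, which is then $\F_n$-measurable. All results of this section remain true in that convention. The only change is in Step 2 of Lemma~\ref{block}, where the parameter is frozen from the stopping time $\sigma-1$ onwards.
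\end{remark}

\section{Convergence analysis}
We use the convergence theorem of Borkar \cite[Section 3]{B}, which we need only in the compact case. It states that if (A1)--(A3) hold and $\sup_n\nm{x_n}<\infty$ a.s., then $x_n$ converges a.s.\ to an internally chain transitive invariant set of $\dot x\in\hat h(x)$. The tightness and uniform continuity hypotheses of \cite{B} are automatic here, since $S$ and $U$ are compact.

\begin{theorem}[Stability \& Convergence]\label{conv}
In the compact case, assume (A1)--(A3), (S1*) and (S2*). Then almost surely the iterates are bounded and converge to an internally chain transitive invariant set of $\dot x\in\hat h(x)$.
\end{theorem}
\begin{proof}
Theorem~\ref{stab} supplies the boundedness that Borkar's theorem requires.
\end{proof}

\begin{corollary}
In the compact case, suppose only that $\lambda(\hat h_\infty)<0$. Then there is a non-decreasing function $\Theta$ such that the conclusion of Theorem~\ref{conv} holds whenever $\liminf_na(n)\Theta(t(n))=0$. Step sizes satisfying this condition and (A3) always exist.
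\end{corollary}
\begin{proof}
Take $\tau$ from Lemma~\ref{pairs}(iii) and put $\Theta(t):=\tau(e^{(b+1)t})$. For existence, choose increasing integers $k_i\ge2^i\Theta(i)$. For $i=0,1,\dots$ in turn, use the step $1/k_i$ exactly $k_i$ times.
\end{proof}

\section{Instability analysis}
We now show that (\ref{crit}) cannot be improved. The noise in our example has one state in which the iterate grows, and a circle of states in which it contracts. For each frozen $x$, a short arc of the circle holds the chain for a long time, and this makes the averaged field stable. The arc moves with $x$, so a fast-moving iterate is not held.

Fix $\alpha\ge0$, $\beta\le\alpha+1$ and $\mu>0$. Put $\ell:=\alpha+1-\beta\ge0$, so that $\theta=\alpha+\ell$. Write $\langle x\rangle:=\max(|x|,1)$ and $\mathbb T:=\R/2\pi\mathbb Z$. Let $d=1$ and $S=(\{*\}\sqcup\mathbb T)\times[0,1]$, with states $y=(\psi,\xi)$. There is no control and no martingale noise. Define
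\begin{equation}\label{ex}
h(x,(\psi,\xi)):=\begin{cases}\mu x,&\psi=*,\\-\xi x,&\psi\in\mathbb T.\end{cases}
\end{equation}
The coordinate $\xi$ is drawn afresh at each step, uniformly and independently. The coordinate $\psi$ moves as follows, where $\epsilon\in(0,1)$ and $\mu\epsilon\le1/2$.
\begin{itemize}
\item From $*$, it jumps to a uniform point of $\mathbb T$ with probability $\mu\epsilon\langle x\rangle^{-\alpha}$.
\item From $\psi\in\mathbb T$, it jumps to $*$ with probability
\[
q(x,\psi):=\tfrac13\langle x\rangle^{-\alpha}\big(\sqrt{1+\epsilon^2}-\cos(\langle x\rangle^\ell-\psi)\big).
\]
\item Otherwise it stays where it is.
\end{itemize}

\begin{lemma}\label{member}
This system belongs to the compact case and satisfies (P1) and (P2). It has $\lambda_0\le\mu$ and $\hat h(x)=\{-\mu x/(2+6\mu)\}$. In particular $\lambda(\hat h_\infty)<0$.
\end{lemma}
\begin{proof}
Continuity is clear, and $\lambda_0\le\mu$ follows from Lemma~\ref{pairs}(i). The jump probabilities have local Lipschitz constant $O(\langle x\rangle^{\ell-\alpha-1})=O(\langle x\rangle^{-\beta})$, which gives (P2). From every state, the next value of $\psi$ is $*$ with probability at least a constant times $\langle x\rangle^{-\alpha}$. So the invariant law is unique, and (P1) holds by Remark~\ref{doeblin}.

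The $\psi$-marginal $\pi$ of the invariant law satisfies $q(x,\psi)\pi(d\psi)=\pi(*)\mu\epsilon\langle x\rangle^{-\alpha}\,\mathrm{Unif}(d\psi)$ on $\mathbb T$. The mean of $(\sqrt{1+\epsilon^2}-\cos u)^{-1}$ over the circle is $1/\epsilon$. Hence $\pi(\mathbb T)=3\mu\,\pi(*)$, and the averaged field is $(\mu-3\mu/2)x/(1+3\mu)$.
\end{proof}

\begin{lemma}\label{phase}
Let $f(u):=2+\cos u+\sin u$. There are $c_1,c_2>0$ such that, for all $u$, all $\omega>0$, and $\Delta$ uniform on $[0,\omega]$,
\[
\E f(u-\Delta)-f(u)\le(\omega\wedge1)\,[-c_1+c_2(1-\cos u)].
\]
\end{lemma}
\begin{proof}
Call the left side $G(u)$. Then $G(0)=\frac{\sin\omega}\omega-1-\frac{1-\cos\omega}\omega$ is negative. It is asymptotic to $-\omega/2$ as $\omega\to0$, and tends to $-1$ as $\omega\to\infty$. So $G(0)\le-2c_1(\omega\wedge1)$ for some $c_1>0$. Also $|G'|\le3(\omega\wedge1)$. Choose $c_2$ so that $3|u|\le c_1+c_2(1-\cos u)$ on $[-\pi,\pi]$.
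\end{proof}

\begin{lemma}\label{unstable}
Suppose that $\theta\mu>\kappa$. If $\epsilon$ is small enough, then the iterates started from $x_0=1$, $\psi_0=*$ tend to infinity with positive probability.
\end{lemma}
\begin{proof}
Choose $\nu\in(0,\mu)$ with $\theta\nu>\kappa$. Then
\begin{equation}\label{alow}
e^{-\theta\nu t(n)}\le a(n)\quad\text{for all large }n.
\end{equation}
As long as $\psi$ stays at $*$, the iterate equals $x_n^*:=\prod_{i<n}(1+\mu a(i))$. By (A3), $x_n^*\ge c_0e^{\mu t(n)}$ for some $c_0>0$.

If $\ell=0$, then $\alpha=\theta>0$. By (\ref{alow}), $(x_n^*)^{-\alpha}=O(a(n)e^{-\alpha(\mu-\nu)t(n)})$, which is summable. So with positive probability $\psi$ never leaves $*$, and we are done.

Now let $\ell>0$. If $\alpha>0$, fix $s>0$ with $s\nu<(\alpha-s)/2$. If $\alpha=0$, put $s=1$. With positive constants $A_1,A_2$ to be chosen, define
\begin{gather*}
J^1_a(x,\psi):=(a+x^{-\ell})f(x^\ell-\psi),\qquad J^2_a(x):=ax^\alpha,\qquad J_a:=A_1J^1_a+A_2J^2_a,\\
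V_n:=e^{s\nu t(n)}x_n^{-s}\big[1+s\,\one\{\psi_n\ne*\}\,J_{a(n)}(x_n,\psi_n)\big].
\end{gather*}
Let $\mathcal G_n:=\sigma(\psi_0,\dots,\psi_n,\xi_0,\dots,\xi_{n-1})$. Then $x_n$ is $\mathcal G_n$-measurable. Given $\mathcal G_n$, the variable $\xi_n$ is uniform and independent of $\psi_{n+1}$. We claim that, for all large $n$,
\begin{equation}\label{super}
\E[V_{n+1}\mid\mathcal G_n]\le V_n\quad\text{on }\{x_n\ge e^{\nu t(n)}\}.
\end{equation}

Condition on $\mathcal G_n$. Write $a=a(n)$, $x=x_n$, $x'=x_{n+1}$ and $\Gamma:=e^{s\nu a}(x/x')^s$. On the event in (\ref{super}), $a$ and $x^{-\ell}$ tend to zero uniformly as $n\to\infty$, and $x^{-\theta}\le a$ by (\ref{alow}). Since $J_a$ is positive and increasing in $a$, we may replace $a(n+1)$ by $a$ in $V_{n+1}$.

\textit{Case 1: $\psi_n=\psi\in\mathbb T$.} Here $x'=x(1-a\xi_n)$. Put $u:=x^\ell-\psi$ and $q:=q(x,\psi)$. We must show that
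\begin{equation}\label{goal}
(\E\Gamma-1)/s+(1-q)\,\E[\Gamma J_a(x',\psi)]-J_a(x,\psi)\le0.
\end{equation}
The first term equals $(\nu+\frac12)a+o(a)$.

The phase decreases by $\Delta:=x^\ell(1-(1-a\xi_n)^\ell)$. The derivative of $\Delta$ in $\xi_n$ is $\ell ax^\ell(1+O(a))$. So $\Delta$ has density $(1+O(a))/\omega$ on an interval $[0,\omega]$, where $\omega=\ell ax^\ell(1+O(a))$. Since $|f(u-\Delta)-f(u)|\le3(\omega\wedge1)$, Lemma~\ref{phase} gives
\[
\E f(u-\Delta)-f(u)\le(\omega\wedge1)\,[-c_1+c_2(1-\cos u)+O(a)].
\]
For $v=ax^\ell$ we have $(1+1/v)(v\wedge1)\in[1,2]$. Hence $(a+x^{-\ell})(\omega\wedge1)$ lies between two positive multiples of $a$ that depend only on $\ell$. Also $\Gamma\cdot(a+x'^{-\ell})=(a+x^{-\ell})(1+O(a))$. Therefore
\[
\E[\Gamma J^1_a(x',\psi)]-J^1_a(x,\psi)\le-c_3a+c_4a(1-\cos u)+o(a),
\]
where $c_3,c_4>0$ depend only on $\ell$.

Next, $\E[\Gamma x'^\alpha]=x^\alpha\big[1+(s\nu-\frac{\alpha-s}2)a+O(a^2)\big]$. For large $n$, this is at most $x^\alpha$ if $\alpha>0$. It is $1+O(a)$ if $\alpha=0$. Since $q\ge\frac13x^{-\alpha}(1-\cos u)$, in both cases
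\[
(1-q)\,\E[\Gamma J^2_a(x')]-J^2_a(x)\le-\tfrac13a(1-\cos u)+o(a).
\]
Take $A_1:=(\nu+1)/c_3$ and $A_2:=3c_4A_1$. These constants do not depend on $\epsilon$. The left side of (\ref{goal}) is then at most $-a/2+o(a)$.

\textit{Case 2: $\psi_n=*$.} Here $x'=x(1+\mu a)$ and $\Gamma=1-s(\mu-\nu)a+o(a)$. For every $\psi\in\mathbb T$ and large $n$,
\[
x^{-\alpha}J_a(x',\psi)\le4A_1(a+x^{-\theta})+2A_2a\le(8A_1+2A_2)a.
\]
Thus $\E[V_{n+1}\mid\mathcal G_n]\le V_n\Gamma\,[1+s\mu\epsilon(8A_1+2A_2)a]$. Choose $\epsilon$ so that $\mu\epsilon(8A_1+2A_2)<\mu-\nu$. This proves (\ref{super}).

Finally, choose $m$ so large that (\ref{super}) holds for $n\ge m$, that $a(m)<1$, and that $x_m^*>e^{\nu t(m)}$. With positive probability, $\psi$ stays at $*$ up to time $m$, and then $V_m<1$. Condition on this event, and let $\sigma$ be the first $n\ge m$ with $x_n<e^{\nu t(n)}$. The process $V_{n\wedge\sigma}$ is a positive supermartingale, and $V_\sigma>1$ on $\{\sigma<\infty\}$. Hence $P(\sigma<\infty)\le V_m<1$.
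\end{proof}

\begin{theorem}[The exact threshold]\label{sharp}
Fix $\alpha\ge0$, $\beta\le\alpha+1$, $\lambda>0$, and step sizes satisfying (A3). The following are equivalent.
\begin{itemize}
\item[(i)] Every recursion (\ref{sa}) that satisfies (A1), (A2), (P1), (P2), $\lambda_0<\lambda$ and $\lambda(\hat h_\infty)<0$ is almost surely bounded.
\item[(ii)] $(2\alpha+1-\beta)\lambda\le\kappa$.
\end{itemize}
The equivalence remains true if (i) is restricted to scalar linear recursions in the compact case, without control or martingale noise.
\end{theorem}
\begin{proof}
If (ii) holds and $\lambda_0<\lambda$, then (\ref{crit}) holds, so Theorem~\ref{stab} gives (i). If (ii) fails, choose $\mu<\lambda$ with $\theta\mu>\kappa$, and apply Lemmas~\ref{member} and~\ref{unstable}.
\end{proof}

\begin{remark}
Let $\theta>0$. Under (P1), (P2) and $\lambda(\hat h_\infty)<0$, Theorem~\ref{dich} shows that almost every unbounded path satisfies $\liminf_na(n)^{1/\theta}\nm{x_n}>0$. The exponent $1/\theta$ is optimal. Indeed, take $a(n)=1/(n+1)$ and $\mu$ slightly above $1/\theta$. The example diverges with positive probability, while $|x_n|=O(n^\mu)$.
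\end{remark}

\section{Applications}
\subsection{Generalized $TD(0)$ with non-ergodic noise}
As in \cite{RB}, let $h(x,y)=\Psi(y)x+\psi(y)$ in the compact case. Suppose that the kernel does not depend on $x$, as in policy evaluation. Then $D(x)=D$ is a fixed compact convex set, and
\[
H(x):=\Big\{\Big(\int\Psi\,d\pi\Big)x:\pi\in D\Big\}
\]
is Marchaud. The proof of Lemma~\ref{pairs}(iii) shows that $N$-step occupation measures approach $D$ as $N\to\infty$, uniformly over initial states and controls. So $(H,1)$ is an averaging pair. If $\lambda(H)<0$, Theorem~\ref{conv} applies to all step sizes satisfying (A3), with no ergodicity or rate of mixing.

The condition in \cite{RB} uses all probability measures on $S$ in place of $D$. For ordinary linear $TD(0)$, each $\Psi(y)$ has rank at most one. If $d\ge2$, the DI of \cite{RB} therefore has equilibria on the unit sphere, and that condition fails.

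\subsection{TD and Q-learning with an iterate-dependent policy}
Let $\gamma\in(0,1)$, let $\mathsf r$ be a bounded reward, and let $\phi,\phi_1,\dots,\phi_k$ be feature maps from $S$ to the unit ball of $\R^d$. Consider
\begin{equation}\label{td}
h(x,y)=\phi(y)\Big[\mathsf r(y)+\gamma\max_{i\le k}\langle\phi_i(y),x\rangle-\langle\phi(y),x\rangle\Big].
\end{equation}
This covers linear $TD(0)$, where $k=1$, and linear Q-learning, where $i$ runs over the next actions.

\begin{corollary}
Let $h$ be given by (\ref{td}), and let $a(n)\sim g/n$. Suppose that (P1) and (P2) hold with $\alpha=\beta=0$, and that $\lambda(\hat h_\infty)<0$. If $g<4/\gamma^2$, the iterates are almost surely bounded. For every $g>4/\gamma^2$, some recursion satisfying these hypotheses diverges with positive probability.
\end{corollary}
\begin{proof}
With $v:=|\langle\phi(y),x\rangle|$, we have
\[
\langle x,h(x,y)\rangle\le\nm{\mathsf r}_\infty\nm{x}+\gamma v\nm{x}-v^2\le\nm{\mathsf r}_\infty\nm{x}+\tfrac{\gamma^2}4\nm{x}^2.
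\]
Lemma~\ref{pairs}(i) gives $\lambda_0\le\gamma^2/4$. Since $\theta=1$ and $\kappa=1/g$, Theorem~\ref{stab} proves the first claim.

For the second, take $k=1$ and $\mathsf r=0$. Let $(\phi,\phi_1)=(\gamma/2,1)$ at $*$, and $(\phi,\phi_1)=(\sqrt\xi,0)$ on $\mathbb T$. Then (\ref{td}) is (\ref{ex}) with $\mu=\gamma^2/4$, and Lemmas~\ref{member} and~\ref{unstable} apply.
\end{proof}

For instance, take a finite Markov decision process that is irreducible and aperiodic under uniformly random actions. Mix uniform exploration, with a fixed positive weight, into a softmax policy of fixed temperature. Then (P1) holds with $\alpha=0$ by Remark~\ref{doeblin}, and (P2) holds with $\beta=0$. So with steps $1/(n+1)$, the Borkar--Meyn condition implies stability for every discount factor, and the policy need not be tamed. The divergent example uses a different kernel. We do not claim that $4/\gamma^2$ is optimal among softmax policies.

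\subsection{A note on the assumptions}
The assumptions of \cite{RB} concern the map $H_{RB}(x):=\overline{co}\bigcup_yh_\infty(x,y)$, where $h_\infty(x,y)$ is the set of limit points of $h_c(x,y)$ as $c\to\infty$. Their (S1) requires every limit of $h_{c_i}(x,y_i)$, with $c_i\uparrow\infty$ and $y_i\to y$, to lie in $h_\infty(x,y)$. By compactness of $S$ and the Lipschitz property, it gives $F_\infty\subseteq H_{RB}$ for $F(x)=h(x,S)$. Their (S2) implies that, after a fixed time, all solutions of $\dot x\in H_{RB}(x)$ from the closed unit ball lie in a strictly smaller ball. By homogeneity, $\lambda(F_\infty)<0$. Lemma~\ref{pairs}(i) then gives (S1*) with $\tau\equiv1$, and (S2*) is automatic. Thus the main theorem of \cite{RB} is the case $N=\delta=1$ of Theorem~\ref{conv}.

Kernels that are geometrically ergodic uniformly in $x$, with Lipschitz constant $O(1/\nm{x})$, have $\alpha=0$ and $\beta=1$. This is the regime of \cite{BCDKM} (see Remark~\ref{index}), and it includes the drift-condition version of \cite{LCZ}. Here $\theta=0$, and Theorem~\ref{stab} also allows controls and several invariant laws. By Theorem~\ref{sharp}, this is the only pair $(\alpha,\beta)$ in our range for which the Borkar--Meyn condition suffices for all step sizes satisfying (A3).

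Our results do not include the moment bounds and limit theorems of \cite{BCDKM}, or the version of \cite{LCZ} that assumes only a pathwise law of large numbers for exogenous noise. The necessity in Theorem~\ref{sharp} concerns the class as a whole, and an individual recursion may remain stable beyond the threshold.

\end{document}
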